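# When Two Abstract States Suffice: Skeletons for Cost Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Dantzig-Wolfe decomposition builds an optimal cost partition from finitely many cost functions per abstraction, called its skeleton. We ask what the skeleton of a projection looks like, and answer this in the worst case over planning tasks without conditional effects.

With general costs, a projection to a binary variable and one arbitrary variable can always be replaced by its two-state abstractions without loss of heuristic value. Its pricing problem takes a single minimum cut. Apart from single variables, no other domain sizes guarantee such a replacement, and with non-negative costs only single variables do.

For a pattern with one variable of $m$ values and a fixed number $r$ of assignments to the others, the worst-case skeleton size is $m^{(r-1+o(1))m}$ with general costs ($r\ge3$) and $m^{(r+o(1))m}$ with non-negative costs ($r\ge2$). In these cases pricing is as hard as directed two-commodity flow, and hence as linear programming. Allowing negative costs thus simplifies the subproblem by exactly one domain value.

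## Introduction

Admissible heuristics for optimal classical planning are often assembled from many small abstractions. Cost partitioning (Katz and Domshlak 2010) keeps their sum admissible by giving each abstraction a share of the operator costs. Shares may be restricted to be non-negative, or they may be general, which can yield higher estimates (Pommerening et al. 2015).

Pommerening et al. (2021) compute optimal shares with Dantzig-Wolfe decomposition. Each abstraction has a pricing problem that proposes cost functions, and a master problem combines the proposals. A finite *skeleton* of proposals suffices for an abstraction, whatever the other abstractions and the original costs are. The authors observe very small skeletons for projections with two or three states and suggest precomputing them. They leave open whether pricing needs an LP solver.

We ask which cost functions a skeleton has to contain. The simplest candidates come from splitting the abstract states into two groups. If these suffice, the projection contributes nothing to an optimal cost partition beyond what its two-state abstractions contribute. For which patterns is this guaranteed, and how complex do skeletons become otherwise?

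Previous work answers this for single variables. With general costs, projections to single variables amount to the state equation (Pommerening et al. 2015). With non-negative costs, they are described by cuts through the max-flow min-cut theorem. For larger patterns, the exact descriptions we know of are flow models with auxiliary variables (Bonet and van den Briel 2014; Pommerening, Helmert, and Bonet 2017). Pommerening, Büchner, and Keller (2024) derive constraints from cuts in abstractions, but their heuristics are relaxations of non-negative optimal cost partitioning.

We show that there is exactly one more case in which the domain sizes guarantee that two states suffice: general costs and two variables, one of them binary (Theorems 1 and 2). We also determine how skeletons grow (Theorems 3 and 4) and how hard pricing is (Theorem 5). Table 1 summarizes the results for a variable with $m$ values combined with variables that have $r$ joint values. They depend only on

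$$\rho=\begin{cases}r-1&\text{with general costs,}\\ r&\text{with non-negative costs.}\end{cases}$$

| $\rho$ | general | non-negative | skeleton size | pricing |
|---|---|---|---|---|
| $0$ | $r=1$ | – | at most $m$ | state equation |
| $1$ | $r=2$ | $r=1$ | $\Theta(2^m)$ | one minimum cut |
| $\ge2$ | $r\ge3$ | $r\ge2$ | $m^{(\rho+o(1))m}$ | as hard as two-commodity flow |

Table 1: Worst case over tasks without conditional effects, for fixed $r$ and growing $m$. The cases with $r=1$ are known.

The shift by one has a counterpart in multiflow theory. Nash-Williams observed that two commodities reduce to one under an Eulerian condition, because the second can take whatever the first leaves (see Frank 1989). Hirai and Koichi (2011) show that an Eulerian condition can lower the dimension of the dual space of a directed multiflow problem, and that dimension one is the boundary for integrality. General costs impose a similar condition. Projections additionally have operators that pass flow between commodities at any location, effects without preconditions, and dead states. Our upper bounds cover all of these.

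Our analysis is purely theoretical. In particular, the lower bounds do not say how often complex cost functions are needed on benchmarks.

After giving some background, we solve the case with a binary variable. We then introduce rigid potentials, which every skeleton must contain, and use them to complete the classification and to count. The last technical section treats the hardness of pricing.

## Background

### Planning

We consider tasks over finite-domain variables, each with at least two values. Preconditions, effects and the goal are partial assignments. The *projection* to a non-empty pattern has the assignments to the pattern as states. An operator labels a transition from each state that agrees with its precondition to the result of applying its effect.

Following Pommerening et al. (2021), we keep only states that are reachable from the initial state and can reach a goal state. Labels left without a transition are dropped, and their operator counts are fixed to $0$. We assume that an abstract plan exists and write the resulting transition system as $\langle\mathcal S,L,T,I,G\rangle$. All transitions between two retained states are retained. A *coarsening* is an abstraction of this system, obtained by merging states.

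An *$(r,m)$-projection* is a projection to a pattern that consists of a variable $w$ with $m$ values and other variables with $r$ joint values. We have $r=1$ if there are no other variables. We treat the other variables as a single variable $v$ and write states as pairs $(i,a)$ of values of $v$ and $w$. The states with $v=i$ form *layer* $i$.

### Pricing Problems and Skeletons

We distinguish the *general* and the *non-negative setting*, according to the cost shares allowed. An *operator count* is a vector $y\in\mathbb R_{\ge0}^L$. It is *consistent* if some unit flow from $I$ to $G$, possibly containing cycles, uses each label $\ell$ exactly $y_\ell$ times in the general setting, or at most $y_\ell$ times in the non-negative setting. By LP duality, the value of an optimal cost partition is the least cost of a count that is consistent with all abstractions.

The pricing problem for $y$ is

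$$\begin{aligned}\text{Minimize }&c\cdot y-h\text{ subject to}\\ &d(t)-d(s)\le c(\ell)&&\text{for all }s\xrightarrow{\ell}t\in T\\ &h\le d(s^*)-d(I)&&\text{for all }s^*\in G,\end{aligned}$$

with the additional constraint $c\ge0$ in the non-negative setting. The pair $\langle c,h\rangle$ is the column passed to the master problem.

We call $d:\mathcal S\to\mathbb R$ a *potential*. A label has one *option* $d(t)-d(s)$ for each of its transitions $s\to t$. In the non-negative setting it also has the option $0$. For a given $d$, the best choices of $c$ and $h$ are

$$c_d(\ell)=\text{the largest option of }\ell,\qquad h_d=\min_{s^*\in G}d(s^*)-d(I).$$

Let $\Phi_y(d)=c_d\cdot y-h_d$. Adding a constant to $d$ changes none of these quantities. The dual of the pricing problem asks for a flow, so

$$y\text{ is consistent}\iff\Phi_y(d)\ge0\text{ for all }d.\tag{1}$$

Pommerening et al. (2021) derive this in the general setting. Requiring $c\ge0$ turns the equations for the labels in their dual into inequalities.

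**Definition 1.** A *skeleton* is a finite set $\mathcal D$ of potentials such that every count $y$ with $\Phi_y(d)\ge0$ for all $d\in\mathcal D$ is consistent.

Consistent counts exist. By (1) and LP duality, $\mathcal D$ is therefore a skeleton if and only if for every potential $d$ there are $d_1,\dots,d_k\in\mathcal D$ and $\lambda_1,\dots,\lambda_k>0$ with

$$\sum_j\lambda_jc_{d_j}\le c_d\qquad\text{and}\qquad\sum_j\lambda_jh_{d_j}\ge h_d.\tag{2}$$

In other words, the master problem needs no other columns.

Pommerening et al. (2021) use the term skeleton for a set of rays that generates the cone of the pricing problem. The $d$-parts of such rays satisfy Definition 1, so our lower bounds apply to their notion. Our upper bounds omit rays that the master problem can do without, such as those that only raise a cost.

## Projections with a Binary Variable

We first rewrite the pricing problem of an arbitrary $(r,m)$-projection and then specialize to $r\le2$. Let $W$ be the domain of $w$, and number the layers $0,\dots,r-1$.

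### Rewriting the Pricing Problem

Add a label *reset* with count $1$ and a transition from each goal state to $I$. It does not get the extra option $0$ in either setting. Then $c_d(\textit{reset})=-h_d$, so $\Phi_y(d)=\sum_\ell y_\ell c_d(\ell)$, where the sum includes *reset*. The new label behaves like an operator with the goal as precondition and $I$ as effect.

A label that mentions $w$ is a *move from $a$ to $b$*. Here $b$ is the value of $w$ after applying it, and $a$ is its precondition on $w$, or the symbol $*$ if it has none. Every other label is a *stay*.

As in transition normal form (Pommerening and Helmert 2015), we treat $*$ as an additional value. An *extended potential* is a function $d$ on $\{0,\dots,r-1\}\times(W\cup\{*\})$ with $d(i,*)\le d(i,a)$ for all $i$ and $a$. We define $\hat\Phi_y(d)$ like $\Phi_y$, except that each transition $(i,a)\to(j,b)$ of a move from $*$ is replaced by $(i,*)\to(j,b)$.

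**Lemma 1.** *Every extended potential satisfies $\Phi_y(d|_{\mathcal S})\le\hat\Phi_y(d)$. Every potential has an extension for which equality holds.*

*Proof.* The replacement can only increase an option, which gives the inequality.

To extend a potential, give $(i,*)$ and all removed states of layer $i$ the minimum value among the retained states of that layer, or $0$ if there are none. If a move from $*$ leads from some retained state of layer $i$ to $(j,b)$, it does so from all of them. Its largest option is therefore unchanged. ∎

To find a skeleton, it thus suffices to find finitely many extended potentials such that, for every $y$, the function $\hat\Phi_y$ is non-negative whenever it is non-negative on them. Their restrictions to $\mathcal S$ form a skeleton.

In the general setting we change coordinates. Shift $d$ so that $d(0,*)=0$, and for $a\in W\cup\{*\}$ let

$$x_a(i)=d(i,a)-d(0,a),\qquad g_a=\min_i\big(d(i,a)-d(i,*)\big).$$

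Then

$$d(i,a)=u_a+x_a(i),\qquad\text{where }u_a=g_a+\max_j\big(x_*(j)-x_a(j)\big).\tag{3}$$

Conversely, (3) defines an extended potential for any $x$ with all $x_a(0)=0$ and any $g\ge0$ with $g_*=0$. Note that $u_*=0$.

All options of a move from $a$ to $b$ contain the same term $u_b-u_a$, while $u$ cancels in the options of a stay. For $a\in W$, let $\kappa_a$ be the total count of moves to $a$ minus the total count of moves from $a$. Let $\psi_\ell(x)$ be the maximum of $x_b(j)-x_a(i)$ over the transitions $(i,a)\to(j,b)$ of $\ell$ after the replacement. We obtain

$$\hat\Phi_y(d)=\sum_{a\in W}\kappa_ag_a+\Psi_y(x),\tag{4}$$

$$\Psi_y(x)=\sum_{a\in W}\kappa_a\max_j\big(x_*(j)-x_a(j)\big)+\sum_\ell y_\ell\,\psi_\ell(x).\tag{5}$$

The conditions $\kappa_a\ge0$ are the state equation of $w$. Once they hold, only $x$ matters, and $x$ has $r-1$ free coordinates per value of $w$. This step fails in the non-negative setting, because the option $0$ does not contain the term $u_b-u_a$.

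### Pricing with a Minimum Cut

We write $[\varphi]$ for the potential that is $1$ where $\varphi$ holds and $0$ elsewhere, and $z^+$ for $\max(z,0)$.

**Theorem 1.** *Consider a $(2,m)$-projection in the general setting. The potentials*

$$[w=a]\quad(a\in W)\qquad\text{and}\qquad\pm[v=i\wedge w\in X]\quad(i\in\{0,1\},\ X\subseteq W)$$

*form a skeleton. Given $y$, we can find one of them with $\Phi_y<0$, or confirm that $y$ is consistent, with one minimum cut in a network with $O(m+|L|)$ nodes and $O(m+|T|)$ arcs.*

*Proof.* Suppose that $\kappa_a<0$ for some $a$. Choose $x=0$ and let $g$ be the unit vector for $a$. By (4) and Lemma 1, $\Phi_y([w=a])<0$.

Now assume $\kappa\ge0$. By (1), (4) and Lemma 1, $y$ is consistent if and only if $\Psi_y$ is non-negative. Write $\delta_a=x_a(1)$. The maximum in the first sum of (5) is then $(\delta_*-\delta_a)^+$.

For a move from $a$ to $b$, there are three possibilities for the set of layer pairs $(i,j)$ of its retained transitions:

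- For a single pair $(i,j)$, we have $\psi_\ell=j\delta_b-i\delta_a$.
- For the pairs $(0,0)$ and $(1,1)$, we have $\psi_\ell=(\delta_b-\delta_a)^+$.
- For the pairs $(0,j)$ and $(1,j)$, we have $\psi_\ell=j\delta_b+(-\delta_a)^+$.

The options of a stay have the form $(j-i)\delta_a$, and no operator has both of the pairs $(0,1)$ and $(1,0)$. Introduce an index $\circ$ with $\delta_\circ=0$. For a stay, $\psi_\ell$ is then $\max_{p\in Z}\delta_p$ or $-\min_{p\in Z}\delta_p$ for some non-empty $Z\subseteq W\cup\{\circ\}$.

Replace every $\delta_p$ by $\delta_p-\delta_\circ$ and let $\delta_\circ$ vary. This makes $\Psi_y$ a non-negative combination of terms

$$\delta_p-\delta_q,\qquad(\delta_p-\delta_q)^+,\qquad\max_{p\in Z}\delta_p-\delta_\circ,\qquad\delta_\circ-\min_{p\in Z}\delta_p.$$

We use the standard threshold argument (Lovász 1983). Each of these terms equals the integral, over $\theta\in\mathbb R$, of its value at the indicator vector of $\{p\mid\delta_p>\theta\}$. So if $\Psi_y$ is negative anywhere, it is negative at a 0/1 vector.

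Take such a vector and subtract $\delta_\circ$ from all entries. The entries then lie in $\{0,1\}$ or in $\{0,-1\}$. With $g=0$, equation (3) gives $d(0,a)=(\delta_*-\delta_a)^+$ and $d(1,a)=\max(\delta_a,\delta_*)$. For $X=\{a\in W\mid\delta_a\ne0\}$, there are four cases:

| entries | $\delta_*$ | restriction of $d$ to $\mathcal S$ |
|---|---|---|
| $0,1$ | $0$ | $[v=1\wedge w\in X]$ |
| $0,1$ | $1$ | $1-[v=0\wedge w\in X]$ |
| $0,-1$ | $0$ | $[v=0\wedge w\in X]$ |
| $0,-1$ | $-1$ | $-[v=1\wedge w\in X]$ |

Up to a constant, this is one of the listed potentials, and it has $\Phi_y<0$ by Lemma 1. Hence the list is a skeleton.

Minimizing over 0/1 vectors is a cut problem in the usual way (Picard and Ratliff 1975). There is a node for each index, and the source side stands for the value $1$.

- A term $(\delta_p-\delta_q)^+$ becomes an arc $p\to q$ with its coefficient as capacity.
- A maximum over $Z$ becomes a new variable $\delta_z$, with arcs $p\to z$ of infinite capacity for $p\in Z$. A minimum is handled with arcs $z\to p$.
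- A linear term $\beta\delta_p$ becomes an arc of capacity $|\beta|$. It leads from $p$ to the sink if $\beta>0$, and from the source to $p$ if $\beta<0$. The latter shifts the objective by a known constant.

The network has the stated size. ∎

For example, consider a robot on a strongly connected road map that must visit a location $p$ and return to its start. Let $w$ be its position, and let an operator applicable at $p$ change $v$ from $0$ to $1$. Take a set $X$ that contains the start but not $p$. The potential $-[v=0\wedge w\in X]$ has $h_d=1$. It assigns cost $1$ to the roads that leave $X$ and cost $0$ to all other operators. These columns are the subtour constraints of Dantzig, Fulkerson, and Johnson (1954).

The list in Theorem 1 does not depend on the operators, the goal or the current state, although the columns $\langle c_d,h_d\rangle$ do. For two binary variables it reduces to twelve potentials: the four facts, and the four states with either sign. If all variables of a task are binary, optimal general cost partitioning over all patterns of size at most two is therefore an explicit LP in the operator counts alone, with at most twelve constraints per pattern.

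### Single Variables

The same arguments recover the known cases with $r=1$. In the general setting, $x$ has no free coordinates, and (4) shows that the $m$ potentials $[w=a]$ form a skeleton.

In the non-negative setting, $\hat\Phi_y$ is a non-negative combination of terms $(d(b)-d(a))^+$ and one linear term for *reset*. Thresholding preserves the conditions $d(*)\le d(a)$, which become arcs of infinite capacity. So the potentials $[w\in X]$ form a skeleton, and pricing is again a minimum cut.

## Rigid Potentials

To show that other patterns behave differently, we need columns that cannot be assembled from others.

### Columns That Every Skeleton Needs

A transition system *has jumps* if it has a single goal state $s^*$ and, for every state $s$, a label whose only transition is $I\to s$ and a label whose only transition is $s\to s^*$. In a projection, jumps are operators with complete preconditions and effects. They keep all states alive.

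We say that $d'$ *respects* $d$ if, for every label, each option that is maximal under $d$ is also maximal under $d'$.

**Definition 2.** In a system with jumps, let $d$ be a potential with $0=d(I)\le d(s)\le d(s^*)$ for all $s$ and $d(s^*)>0$. It is *rigid* if every $d'$ with $d'(I)=0$ that respects $d$ is a multiple of $d$.

**Lemma 2.** *In either setting, let $d$ be rigid.*

1. *Whenever (2) holds, some $d_j$ is a positive multiple of $d$ up to a constant. In particular, every skeleton contains such a potential.*
2. *Suppose that $d$ takes more than $k$ values and that the label costs are $c_d$. Then optimal cost partitioning over all coarsenings with at most $k$ states gives a strictly lower value than the system itself.*

*Proof.* Shift the $d_j$ so that $d_j(I)=0$, and let $e=\sum_j\lambda_jd_j$. By (2), every transition $s\xrightarrow{\ell}t$ satisfies $e(t)-e(s)\le c_d(\ell)$, and $e(s^*)\ge d(s^*)$. The two jumps of a state $s$ give

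$$e(s)\le d(s)\qquad\text{and}\qquad e(s^*)-e(s)\le d(s^*)-d(s).$$

The second inequality implies $e(s)\ge d(s)$, so $e=d$.

Each option $o$ is a linear function of the potential. If $o$ is maximal for $\ell$ under $d$, then

$$c_d(\ell)=o(d)=\sum_j\lambda_jo(d_j)\le\sum_j\lambda_jc_{d_j}(\ell)\le c_d(\ell).$$

Equality holds throughout, so every $d_j$ respects $d$ and is a multiple of $d$. Since $e=d$, one of the factors is positive. This proves part 1.

Under $c_d$, a cheapest path costs exactly $h_d$. Suppose that a cost partition over the coarsenings reaches this value. The distance variables of the cost partitioning LP, read as potentials on $\mathcal S$, then satisfy (2) with all $\lambda_j=1$. Each of them takes at most $k$ values, which contradicts part 1. ∎

### When Two States Suffice

**Theorem 2.** *Fix a setting and the domain sizes of a pattern. The following are equivalent.*

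*(a) Every projection with these domain sizes has a skeleton of potentials that take at most two values.*

*(b) In every task and every collection of abstractions, such a projection can be replaced by its coarsenings with at most two states without changing the value of an optimal cost partition.*

*(c) The pattern has one variable, or the setting is general and the pattern has two variables, at least one of them binary.*

*If (c) fails, then (b) fails for a task with non-negative operator costs.*

*Proof.* The previous section shows that (c) implies (a).

Assume (a). A count that is consistent with the projection is consistent with every coarsening, because flows map to flows. Conversely, a potential with at most two values is also a potential of the coarsening that merges states of equal value, with the same $c_d$ and $h_d$. A count that is consistent with all these coarsenings is thus consistent with the projection. This proves (b).

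Now suppose that (c) fails. We build a task over the variables of the pattern, with values numbered from $0$. Let $I=(0,\dots,0)$ and $s^*=(1,1,0,\dots,0)$, and call all other states *middle states*. Let $d(I)=0$, $d(s^*)=2$, and $d=1$ on the middle states. A *line* is a set of states obtained by fixing all variables but one. The task has the following operators:

- all jumps;
- an operator $o$ that requires all variables except the second to be $0$ and sets the first to $1$;
- in the non-negative setting, an operator with the single transition $s\to t$ for all middle states $s,t$;
- in the general setting, for each line that avoids $I$, an operator that leads from all states of the line to $s^*$.

The costs $c_d$ are non-negative. Let $d'$ respect $d$ with $d'(I)=0$. We claim that $d'$ is constant on the middle states.

In the non-negative setting, both options of an operator $s\to t$ are $0$ under $d$. Both are maximal, so $d'(s)=d'(t)$.

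In the general setting, the maximal options of a line operator are those from middle states. So $d'$ is constant on the middle states of each line that avoids $I$. It remains to show that these lines connect all middle states.

- Suppose there are two variables. Both have at least three values. The line $\{(i,2)\}_i$ consists of middle states. A middle state $(i,a)$ with $i\ne0$ is connected to $(i,2)$. A middle state $(0,a)$ is connected to $(2,a)$ and hence to $(2,2)$.
- Suppose there are at least three variables. The states whose third variable is $1$ are middle states, and lines that avoid $I$ connect them. A middle state with a non-zero value outside the third variable is connected to one of them by varying the third variable. Any remaining middle state is connected to one of this kind by setting the first variable to $1$.

So $d'$ has a common value $\beta$ on the middle states. Under $d$, the transitions $I\to(1,0,\dots,0)$ and $(0,1,0,\dots,0)\to s^*$ of $o$ have option $1$, and all other options of $o$ are $0$. Hence $\beta=d'(s^*)-\beta$, and $d'=\beta d$.

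Thus $d$ is rigid and takes three values. By Lemma 2, (b) fails. ∎

## The Size of Skeletons

We now show how far the remaining patterns can be from the two-state case.

**Theorem 3.** *Fix $r$ and a setting. Let $\sigma(m)$ be the maximum, over all $(r,m)$-projections, of the size of a smallest skeleton. Then $\sigma(m)\le m$ if $\rho=0$, $\sigma(m)=\Theta(2^m)$ if $\rho=1$, and*

$$\sigma(m)=m^{(\rho+o(1))m}\qquad\text{if }\rho\ge2.$$

*For $\rho\ge2$, $m\ge\rho+2$ and $K=\lfloor m/(\rho+2)\rfloor-1$, some $(r,m)$-projection has a rigid potential with the values $0,1,2,4,\dots,2^K$.*

By Lemma 2, every skeleton of this last projection has a cost function with two entries in the ratio $2^K:1$. Moreover, all coarsenings with up to $m/(\rho+2)$ states together cannot replace the projection. With general costs, going from a binary to a ternary variable thus raises the required number of abstract states from two to $\Omega(m)$.

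### Upper Bounds

The upper bounds for $\rho\le1$ were shown above, so let $\rho\ge2$.

Suppose that $N$ linear hyperplanes in $\mathbb R^k$ have only the origin in common. They divide the space into pointed cones. Each extreme ray of these cones lies on a line that is the intersection of $k-1$ of the hyperplanes. The number of rays is therefore at most

$$2\binom N{k-1}\le2\left(\frac{eN}{k-1}\right)^{k-1}.\tag{6}$$

A function that is linear on one of the cones is non-negative there if it is non-negative on the extreme rays of that cone.

In the general setting, we work in the space of the vectors $x$, which has dimension $k=\rho(m+1)$. Take all hyperplanes of the form

$$x_a(i)-x_a(i')=x_b(j)-x_b(j')\qquad(a,b\in W\cup\{*\}).$$

There are $O(m^2)$ of them, and they include the coordinate hyperplanes. Every comparison between two arguments of a maximum in (5) is decided by one of them, so $\Psi_y$ is linear on each cone for every $y$. By (4), the rays (with $g=0$) and the $m$ potentials $[w=a]$ give a skeleton.

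In the non-negative setting, we work with functions on $\{0,\dots,r-1\}\times(W\cup\{*\})$ modulo constants, so $k=\rho(m+1)-1$. Take the $O(m^2)$ hyperplanes of the forms

$$d(i,a)-d(i',a)=d(j,b)-d(j',b)\qquad\text{and}\qquad d(i,a)=d(j,b).$$

They meet only in the origin and decide every comparison between two options of a label. The extended potentials form a union of the resulting cones, and $\hat\Phi_y$ is linear on each of these. Their rays give a skeleton.

In both settings, (6) yields the bound $m^{\rho m}2^{O(m)}$.

### Lower Bounds

Number the layers $1,\dots,\rho$ in the non-negative setting and $0,\dots,\rho$ in the general setting. Fix two values $a_0,a_1$ of $w$, and let $I=(1,a_0)$ and $s^*=(1,a_1)$. The task has the following operators:

- all jumps;
- for all $a,b\in W$, a move from $a$ to $b$ that does not mention $v$;
- an operator with precondition $w=a_0$ and effect $I$;
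- in the general setting, an operator with precondition $v=0$ and effect $I$.

Assign a point $p_a\in\mathbb R_{\ge0}^\rho$ to each $a\in W$, with $p_{a_0}=0$. This defines a potential with $d(i,a)=p_a(i)$ for $i\ge1$, and with $d(0,a)=0$ if layer $0$ exists.

Let $d'$ respect $d$ with $d'(I)=0$. All options of the last two operators are $0$ under $d$. Hence $d'$ vanishes where $w=a_0$, and then also on layer $0$. So $d'$ is given by points $p'_a$ in the same way, with $p'_{a_0}=0$. In both settings, the options of the move from $a$ to $b$ are now

$$0,\quad p_b(1)-p_a(1),\quad\dots,\quad p_b(\rho)-p_a(\rho),$$

and likewise for $d'$.

**The case $\rho=1$.** Let $p_{a_1}=1$ and choose the remaining points in $\{0,1\}$. If $p_a=p_b$, both options of the move are maximal, so $p'_a=p'_b$. All $2^{m-2}$ choices are therefore rigid. No two are proportional, so Lemma 2 gives $\sigma(m)\ge2^{m-2}$.

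**The case $\rho\ge2$.** Let $e_1,\dots,e_\rho$ be the unit vectors, and let $K\ge0$ satisfy $(\rho+2)(K+1)\le m$. Reserve $(\rho+2)(K+1)$ values of $w$ for the following *base points*:

- the origin;
- the points $2^ke_i$ and $2^k(e_1+\dots+e_\rho)$ for $0\le k\le K$ and $1\le i\le\rho$;
- the points $2^{k+1}e_1+2^ke_2$ for $0\le k<K$.

Here $p_{a_1}=2^Ke_1$. Every other value of $w$ gets an arbitrary point of $\{1,2,4,\dots,2^K\}^\rho$.

We show that $d$ is rigid. Let $\varphi_i(k)$ be coordinate $i$ of the point that $d'$ puts in place of the base point $2^ke_i$.

1. Suppose $p_a(i)=0$. In the move from $a$ to $a_0$, option $i$ and the option $0$ are both maximal. Hence $p'_a(i)=0$.
2. Suppose $p_a(i)=2^k$. In the move from $a$ to the base point $2^ke_i$, no option is positive, and option $i$ is $0$. Hence $p'_a(i)=\varphi_i(k)$.
3. In the move from the origin to $2^k(e_1+\dots+e_\rho)$, options $1,\dots,\rho$ are all maximal. Hence $\varphi_i(k)$ does not depend on $i$, and we write $\varphi(k)$.
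4. In the move from $2^ke_1$ to $2^{k+1}e_1+2^ke_2$, options $1$ and $2$ are both maximal. Hence $\varphi(k+1)-\varphi(k)=\varphi(k)$.

It follows that $\varphi(k)=2^k\varphi(0)$ and $d'=\varphi(0)\,d$.

The task does not depend on the choice of points. Different choices agree on the base points, so their potentials are not proportional. By Lemma 2, every skeleton has at least

$$(K+1)^{\rho\,(m-(\rho+2)(K+1))}$$

elements. For $K+1=\lfloor m/\log m\rfloor$, this is $m^{(\rho-o(1))m}$. The largest admissible $K$ gives the last claim of Theorem 3. ∎

### Arbitrary Transition Systems

The same tools determine the growth in terms of the number of states when labels are unrestricted. Rigid potentials then resemble sets of numbers that are determined, up to an affine map, by their relations $a+b=c+d$. Konyagin and Lev (2000) count such sets, and the following is an analogue of their count for skeletons.

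**Theorem 4.** *In both settings, the maximum size of a smallest skeleton over all transition systems with $n$ states is $n^{(3+o(1))n}$.*

*Proof.* Consider the at most $n^4$ hyperplanes $d(t)-d(s)=d(t')-d(s')$ in the space of potentials modulo constants. They include $d(s)=d(t)$, and every $\Phi_y$ is linear on their cones. With $k=n-1$, (6) gives the upper bound $n^{3n}2^{O(n)}$.

For the lower bound, take a system with a single goal state and a label for every set of one or two ordered pairs of states. Give $K+2$ base states the values $0,1,2,4,\dots,2^K$, the first being $I$ and the last $s^*$. Give every other state a value $2^a+2^b-2^c$ with $K>a>b>c\ge0$. The binary representations show that these $\binom K3$ values are distinct and less than $2^K$.

Name the base states by their values, and let $d'$ respect $d$ with $d'(I)=0$. The label with the transitions $0\to2^k$ and $2^k\to2^{k+1}$ forces $d'(2^{k+1})=2d'(2^k)$. For another state $s$, the label with the transitions $2^c\to2^b$ and $2^a\to s$ forces $d'(s)=d'(2^a)+d'(2^b)-d'(2^c)$.

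We thus have $\binom K3^{n-K-2}$ rigid potentials, no two of them proportional. Choose $K=\lfloor n/\log n\rfloor$ and apply Lemma 2. ∎

## The Hardness of Pricing

A large skeleton does not by itself make pricing hard, as Theorem 1 shows. For $\rho\ge2$, however, pricing is hard already for one truck and one package.

An instance of *two-commodity flow* consists of a directed graph with capacities, two pairs of terminals $(s_1,t_1)$ and $(s_2,t_2)$, and a number $R>0$. It asks for flows from $s_i$ to $t_i$ that jointly respect the capacities and have total value at least $R$.

Itai (1978) reduced linear programming to this problem. Ding, Kyng, and Zhang (2022, Theorem 3.1) sharpened his result as follows. Consider an LP in decision form with $N$ non-zero matrix entries, integer data of magnitude at most $U$, and a given bound on the norm of its feasible points. It reduces in time $O(N\log U)$ to an equivalent two-commodity instance with $O(N\log U)$ nodes and arcs.

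**Theorem 5.** *Fix $r$ and a setting with $\rho\ge2$. With a linear number of arithmetic operations, a two-commodity flow instance can be turned into an $(r,m)$-projection of linear size and a count that is consistent if and only if the instance is feasible.*

*Proof.* We first make both commodities require the value $R$. Add new terminals $s'_i,t'_i$ and two nodes $z,z'$. Add the arcs $s'_i\to s_i$, $t_i\to t'_i$, $s'_i\to z$, $z\to z'$ and $z'\to t'_i$, each with capacity $R$. If both commodities send $R$ between the new terminals, then at most $R$ in total passes through $z\to z'$, so at least $R$ passes through the original graph. Conversely, flows of total value exactly $R$ can be completed through $z\to z'$. Call the new node set $V$, and rename the new terminals to $s_i,t_i$.

Next, add nodes $q_0,\dots,q_3$ and the arcs

$$q_0\to s_1,\qquad t_1\to q_1,\qquad q_1\to s_2,\qquad t_2\to q_2,$$

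each with capacity $R$. The *excess* of a node in $V$ is now its incoming capacity minus its outgoing capacity. The excesses sum to $0$. Let $B$ be the sum of the positive ones, and add the following arcs:

- $q_0\to q_1$ and $q_1\to q_2$ with capacity $B$, and $q_2\to q_3$ with capacity $R$;
- $a\to q_3$ for each $a\in V$ with positive excess, and $q_2\to a$ for each $a\in V$ with negative excess, with the absolute excess as capacity;
- arcs of capacity $0$ in both directions between $q_3$ and every other node.

The graph is strongly connected, and the capacities $u$ form a flow of value $R+B$ from $q_0$ to $q_3$.

*Claim.* The instance is feasible if and only if there are flows $f_0$ from $q_0$ to $q_1$ and $f_1$ from $q_1$ to $q_2$, each of value $R+B$, with $f_0+f_1\le u$.

Given a solution of the instance, we obtain $f_0$ and $f_1$ by extending its flows to the nodes $q_i$ and sending $B$ along each of the two direct arcs. Conversely, remove all cycles from $f_0$ and $f_1$ and decompose them into simple paths. No path visits $q_3$ or enters $q_0$. The flow $f_1$ saturates the arcs into $q_2$, so $f_0$ avoids $q_2$. Since $f_0$ saturates the arcs out of $q_0$, it sends $R$ to $s_1$, and these paths stay in $V$ until they take $t_1\to q_1$. Likewise, $f_1$ sends $R$ to $s_2$, and these paths stay in $V$ until they take $t_2\to q_2$. This proves the claim.

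Now let $w$ be the position of a truck in this graph, with one drive operator per arc, and let $v$ describe a package. A load operator at $q_1$ changes $v$ from $0$ to $1$. The initial state is $(0,q_0)$. The drive operators have the counts $u/(R+B)$, and loading has count $1$.

In the non-negative setting, the goal is $(1,q_2)$. A flow that witnesses consistency consists of a unit flow from $q_0$ to $q_1$ in layer $0$ and a unit flow from $q_1$ to $q_2$ in layer $1$. After scaling, this is the condition of the claim.

In the general setting, add an unload operator with count $1$ that changes $v$ from $1$ to $2$ at $q_2$. The goal is $(2,q_3)$. A flow that witnesses consistency again yields $f_0$ and $f_1$. Conversely, given $f_0$ and $f_1$, the remainder $u-f_0-f_1$ is a non-negative flow of value $R+B$ from $q_2$ to $q_3$, which we place in layer $2$.

In both settings, all states of the layers used are alive because the graph is strongly connected. For larger $r$, the additional layers remain unreachable. ∎

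Together with Theorem 1, this answers the question of Pommerening et al. (2021) about pricing for each fixed $r$. For $\rho\le1$, no LP solver is needed. For $\rho\ge2$, an exact algorithm that handles all $m$ and all counts is itself a solver for bounded linear programs, up to the nearly linear reduction above.

## Future Work

We see three directions. First, the cut algorithm and the explicit constraints for binary pairs should be evaluated inside a planner. They avoid LP calls for pricing, but their effect on the number of iterations is unknown.

Second, our classification uses only domain sizes. Restrictions on the operators may give further patterns with two-valued skeletons. It would also be useful to bound the heuristic value that is lost when two-valued potentials are used for other patterns.

Third, Theorem 3 keeps $r$ fixed. It does not give the exact growth for two variables of similar size or for many binary variables.

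## Conclusions

We studied which columns a projection has to offer in the Dantzig-Wolfe decomposition of optimal cost partitioning, for tasks without conditional effects. With general costs, two-state abstractions capture every projection to a single variable or to a pair that contains a binary variable, and a minimum cut finds the next column. No other domain sizes guarantee that two states suffice.

One further value of the small variable already allows superexponential skeletons, exponentially large cost ratios and pricing problems as hard as linear programming. With non-negative costs, all of this happens one value earlier. In this worst-case sense, general cost partitioning has simpler subproblems than non-negative cost partitioning, although it gives the stronger heuristic.

## References

Bonet, B.; and van den Briel, M. 2014. Flow-Based Heuristics for Optimal Planning: Landmarks and Merges. In *Proc. ICAPS 2014*.

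Dantzig, G. B.; Fulkerson, D. R.; and Johnson, S. M. 1954. Solution of a Large-Scale Traveling-Salesman Problem. *Operations Research* 2(4): 393–410.

Ding, M.; Kyng, R.; and Zhang, P. 2022. Two-Commodity Flow is Equivalent to Linear Programming under Nearly-Linear Time Reductions. arXiv:2201.11587.

Frank, A. 1989. On Connectivity Properties of Eulerian Digraphs. *Annals of Discrete Mathematics* 41: 179–194.

Hirai, H.; and Koichi, S. 2011. On Duality and Fractionality of Multicommodity Flows in Directed Networks. *Discrete Optimization* 8. arXiv:1006.5520.

Itai, A. 1978. Two-Commodity Flow. *Journal of the ACM* 25(4): 596–611.

Katz, M.; and Domshlak, C. 2010. Optimal Admissible Composition of Abstraction Heuristics. *Artificial Intelligence* 174(12–13): 767–798.

Konyagin, S. V.; and Lev, V. F. 2000. Combinatorics and Linear Algebra of Freiman's Isomorphism. *Mathematika* 47: 39–51.

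Lovász, L. 1983. Submodular Functions and Convexity. In *Mathematical Programming: The State of the Art*, 235–257. Springer.

Picard, J.-C.; and Ratliff, H. D. 1975. Minimum Cuts and Related Problems. *Networks* 5(4): 357–370.

Pommerening, F.; Büchner, C.; and Keller, T. 2024. Transition Landmarks from Abstraction Cuts. In *Proc. ICAPS 2024*, 445–454.

Pommerening, F.; and Helmert, M. 2015. A Normal Form for Classical Planning Tasks. In *Proc. ICAPS 2015*.

Pommerening, F.; Helmert, M.; and Bonet, B. 2017. Abstraction Heuristics, Cost Partitioning and Network Flows. In *Proc. ICAPS 2017*.

Pommerening, F.; Helmert, M.; Röger, G.; and Seipp, J. 2015. From Non-Negative to General Operator Cost Partitioning. In *Proc. AAAI 2015*, 3335–3341.

Pommerening, F.; Keller, T.; Halasi, V.; Seipp, J.; Sievers, S.; and Helmert, M. 2021. Dantzig-Wolfe Decomposition for Cost Partitioning. In *Proc. ICAPS 2021*.
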